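# Geometric Rounding Beyond the Simplex: One Threshold for All Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric rounding of Ge, He, Ye and Zhang uses one random threshold to round any number of points of a simplex, and it preserves their marginals. Any $r$ objects all receive a given label with probability at least $1/r$ times their smallest marginal. At least one of them receives it with probability at most $H_r=1+\frac12+\dots+\frac1r$ times their largest marginal.

We ask which other constraints that fix an object's number of labels allow these guarantees. We show that one threshold vector rounds all points of all matroid base polytopes with exactly the same guarantees, and that both constants are optimal. The bounds follow from a comparison theorem for arbitrary submodular functions. Exact marginals rely on weights whose existence we prove, and any inverse polynomial accuracy is attainable in polynomial time.

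Beyond matroids, the loss is governed by the largest number $q$ of labels exchanged along an edge of the polytope. The optimal worst-case factor for $r\ge2$ objects is $1/(qr)$, attained by a scheme for which we claim no running time. If relabeled copies of any fixed non-matroid constraint are rounded together with simplex points, preserving marginals, the worst-case factor for two objects falls from $1/2$ to below $0.394$.

**Keywords:** dependent rounding; exponential clocks; matroid; submodular function; integer programming.

## 1. Introduction

Many assignment problems reward objects for using the same labels. A hub is paid for once however many cities use it, and a bidder values a bundle only if he receives every item in it. A rounding scheme for such a problem should respect each fractional assignment while making different objects agree as often as possible.

We use the following model. There is a set $C$ of $n$ objects and a set $[k]=\{1,\dots,k\}$ of labels. Object $i$ has a nonempty family $\mathcal F_i$ of feasible label sets, all of the same size $B_i$. It also has a point $x_i$ in the convex hull $P(\mathcal F_i)$ of their indicator vectors. A *rounding* is a joint distribution of sets $X_i\in\mathcal F_i$. It is *unbiased* if $\Pr(s\in X_i)=x_{i,s}$ for all $i$ and $s$. It is *oblivious* if $X_i$ depends only on $\mathcal F_i$, $x_i$ and a common random seed whose law depends only on $k$. We write $C_s=\{i:s\in X_i\}$ for the set of objects that receive label $s$.

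When every object needs one label, the points lie in the standard simplex $\Delta_k$. The geometric rounding of Ge, He, Ye and Zhang [15], also known as exponential clocks [9], draws a uniform $u\in\Delta_k$ and gives object $i$ the label minimizing $u_s/x_{i,s}$. It is unbiased and oblivious. The proofs of Theorems 10 and 7 in [15] show that, for every label $s$ and every set $S$ of $r$ objects,

$$\Pr(S\subseteq C_s)\ \ge\ \frac1r\,\min_{i\in S}x_{i,s}, \tag{1}$$

$$\Pr(S\cap C_s\ne\emptyset)\ \le\ H_r\,\max_{i\in S}x_{i,s}. \tag{2}$$

We call (1) the *bundle guarantee* and (2) the *opening guarantee*.

For objects that need several labels, Ge et al. reduce to the simplex, either by bin packing or by repeated rounding. Both reductions change the marginals and weaken (1). This raises the question studied here: which constraints can be rounded without bias so that (1) and (2) still hold?

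**Matroid Constraints.** All matroids can, with no loss, and each object may have its own matroid. Every object computes a weight vector $w_i$ from its own point and runs the greedy algorithm in the order of $u_s/w_{i,s}$. Our main result, Theorem 5, bounds $E[f(C_s)]$ for every submodular $f$. For given marginals of label $s$, the worst case over all matroids is always the same simplex instance, in which the supports of the points meet only in $s$. Inequalities (1) and (2) are special cases. To our knowledge, an unbiased rounding with these guarantees is new even for the constraint "exactly $B$ labels".

**General Constraints.** Define the *edge length* $q(\mathcal F)$ as the maximum of $|A'\setminus A|$ over adjacent vertices $A,A'$ of $P(\mathcal F)$, with $q(\mathcal F)=1$ if $|\mathcal F|=1$. Gelfand, Goresky, MacPherson and Serganova [16] proved that $q(\mathcal F)=1$ if and only if $\mathcal F$ is the family of bases of a matroid.

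We give an unbiased oblivious rounding with bundle factor $1/(qr)$ for all families of edge length at most $q$. For $r\ge2$ no rounding does better in the worst case, even if it sees the whole instance. For $q\ge2$ the worst-case opening factor becomes linear in $r$. Finally, each individual family reveals its edge length through how well its relabeled copies can be coordinated with simplex points (Theorem 14). In this sense (1) characterizes matroids.

**Earlier Work.** The closest results concern packing. Anegg, Angelidakis and Zenklusen [4] use exponential clocks to sample hypergraph matchings. They reach $b$-matchings only through the ellipsoid method and ask whether the clocks extend to that case. Theorem 8 gives such an extension, for arbitrary matroids at the vertices.

For the intersection of $r$ matroids, random-order contention resolution gives the factor $1/(r+1)$ [2], improved to $(1-e^{-r})/r$ by MacRury, Nuti and Vondrák [19]. Global methods bound the integrality gap by $r-1+1/r$ for $b$-matchings [21] and for matroid intersection [14], and we do not improve those gaps. These results produce one common independent set, which amounts to one bundle per label. Our rounding serves all bundles at once, keeps the marginals of every object, and also satisfies (2).

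A second line of work rounds the polytope of $B$-subsets so that nearby points receive nearby sets [12, 20, 3]. Its bounds concern total distance, and they do not control a single label shared by otherwise unrelated points.

**Table 1.** Guarantees for a set of $r\ge2$ objects. The last row gives bounds that no rounding can beat in the worst case.

| Constraint and method | Unbiased | Bundle factor | Opening factor |
|---|---|---|---|
| One label [15] | yes | $1/r$ | $H_r$ |
| $B_i$ labels, bin packing [15] | no | $1/(2r)$ | not stated |
| $B$ labels, $B$ rounds [15] | no | $1/(r+1)$ | not stated |
| Matroid bases (Theorem 6) | yes | $1/r$ | $H_r$ |
| Edge length at most $q$ (Theorem 11) | yes | $1/(qr)$ | $r$ (union bound) |
| Limit at edge length $q$ (Theorem 13) | either | $1/(qr)$ | $(1-\frac1q)r+\frac1qH_r$ |

Section 2 presents and analyzes the matroid rounding, and Section 3 applies it. Section 4 treats general constraints, Section 5 proves the lower bounds, and Section 6 lists open questions.

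## 2. The Geometric Rounding for Matroids

Let $a_1,\dots,a_k$ be independent unit exponential variables, so that $u=a/\sum_ta_t$ is uniform in $\Delta_k$. Given a matroid $M$ on $[k]$ and positive weights $w$, scan the labels in increasing order of $u_t/w_t$, or equivalently of $a_t/w_t$. Keep each label whose addition preserves independence, and call the resulting base $G(M,w)$. Ties have probability zero and are ignored. For uniform matroids this is the exponential order sampling of survey statistics [22].

The choice $w=x$ is biased in general. For two labels out of three and $x=(1,\frac12,\frac12)$, it omits the first label with probability $1/6$. The next lemma provides the right weights. It is an instance of the convex duality for perturbed optimizers; see [6].

**Lemma 1.** *If $x$ is in the relative interior of the base polytope $P$ of $M$, then there are positive weights $w$ with $\Pr(s\in G(M,w))=x_s$ for all $s$.*

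*Proof.* Put $\theta_t=\ln w_t$ and $\xi_t=-\ln a_t$. Almost surely $G(M,w)$ is the unique base of maximum weight for $\theta+\xi$. Let $m(\theta)$ be its vector of marginals, and define

$$\Phi(\theta)=E\Big[\max_{v\in P}\,\langle\theta+\xi,\,v-x\rangle\Big].$$

This function is finite and convex. By dominated convergence it is differentiable, with $\nabla\Phi(\theta)=m(\theta)-x$.

Let $V$ be the linear span of $P-x$. The vector $E[\xi]$ has equal coordinates and is therefore orthogonal to $V$. Since $x$ is in the relative interior, Jensen's inequality gives a $\rho>0$ such that

$$\Phi(\theta)\ge\max_{v\in P}\langle\theta,v-x\rangle\ge\rho\|\theta\|_2\qquad\text{for all }\theta\in V.$$

So $\Phi$ attains a minimum on $V$. There its gradient is orthogonal to $V$. The gradient also lies in $V$, and hence vanishes. □

Every edge of a face is an edge of the whole polytope. By [16], each face of a base polytope is therefore again a base polytope.

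**Algorithm: the Matroid Geometric Rounding.**

1. For each object $i$, let $M_i$ be the matroid whose base polytope is the smallest face of $P(\mathcal F_i)$ containing $x_i$. Take weights $w_i$ from Lemma 1.
2. Draw one uniform vector $u\in\Delta_k$.
3. Give object $i$ the base $X_i=G(M_i,w_i)$.

The algorithm is unbiased and oblivious.

**Remark.** Scale $w$ to lie in $\Delta_k$. The hyperplanes $u_s/w_s=u_t/w_t$ cut $\Delta_k$ into $k!$ simplices with common vertex $w$, and each base owns a union of them. For a single label one can take $w=x$ on the support of $x$, which gives the partition of [15]. The extension thus moves the center of the partition and regroups its cells.

For running times we assume an independence oracle and, as in [15], arithmetic on exponential samples.

**Lemma 2.** *Given any $x$ in the base polytope of $M$ and $\varepsilon,\delta\in(0,1)$, one can find in time polynomial in $k$, $1/\varepsilon$ and $\ln(1/\delta)$ weights $w$ such that, with probability at least $1-\delta$, every marginal of $G(M,w)$ is within $\varepsilon$ of the corresponding coordinate of $x$.*

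*Proof.* Define $\Phi$ as above. Then $\Phi\ge0$ and $\Phi(0)\le\sum_tE|\xi_t|\le2k$. The density of $\xi_t$ is unimodal and bounded by $1$, so the laws of $\theta+\xi$ and $\theta'+\xi$ have total variation distance at most $\|\theta-\theta'\|_1$. Hence $\nabla\Phi$ is $k$-Lipschitz in the Euclidean norm.

Start at $\theta=0$. By sampling, compute $D$ with $\|D-\nabla\Phi(\theta)\|_2\le\varepsilon/4$. If $\|D\|_2\le3\varepsilon/4$, stop; then $\|m(\theta)-x\|_2\le\varepsilon$. Otherwise replace $\theta$ by $\theta-D/k$. This lowers $\Phi$ by at least

$$\frac{\|D\|_2}{k}\Big(\frac{\|D\|_2}{2}-\frac\varepsilon4\Big)\ge\frac{3\varepsilon^2}{32k}.$$

So there are $O(k^2/\varepsilon^2)$ steps. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with probability at least $1-\delta$. □

### 2.1 Analysis of the Rounding

In this subsection the matroids $M_i$ and the positive weights $w_i$ are arbitrary, $X_i=G(M_i,w_i)$, and $x_{i,s}$ denotes $\Pr(s\in X_i)$. The results therefore apply both to exact weights and to those of Lemma 2.

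We need two classical facts. The first is due to Harris [17]. The second comes from the work of Birnbaum, Esary and Marshall [7] on the aging of systems built from independent components, and we recall its proof.

**Lemma 3.**

1. *Two bounded nondecreasing functions of the same independent random variables have nonnegative covariance.*
2. *Let $h(\pi_1,\dots,\pi_d)$ be the probability of an increasing event in independent bits with means $\pi_1,\dots,\pi_d$. For $0<\gamma<1$,*
$$h(\pi_1^\gamma,\dots,\pi_d^\gamma)\ge h(\pi_1,\dots,\pi_d)^\gamma.$$

*Proof of part 2.* We use induction on $d$. For $d=0$ the probability is $0$ or $1$. Otherwise let $h_1\ge h_0$ be the probabilities of the event given that the first bit is $1$ or $0$, and write $\pi=\pi_1$. By induction it suffices to show

$$\pi^\gamma h_1^\gamma+(1-\pi^\gamma)h_0^\gamma\ \ge\ \big(h_0+\pi(h_1-h_0)\big)^\gamma .$$

This says that $y^\gamma$ gains at least as much on $[\pi h_0,\pi h_1]$ as on $[h_0,\,h_0+\pi(h_1-h_0)]$. The intervals have equal length and the first starts no later, so the claim follows from concavity. □

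Fix a label $s$. Object $i$ rejects $s$ exactly when all other labels of some circuit through $s$ are scanned before $s$. Thus $s\in X_i$ if and only if $a_s<\tau_i$, where

$$\tau_i=w_{i,s}\ \min_{\substack{K\ni s\\ K\text{ a circuit of }M_i}}\ \max_{t\in K\setminus\{s\}}\frac{a_t}{w_{i,t}}.$$

Here an empty maximum is $0$ and an empty minimum is $\infty$. The variable $\tau_i$ does not depend on $a_s$ and is nondecreasing in every other $a_t$. For $z>0$ define

$$p_i(z)=\Pr(\tau_i>z),\qquad \alpha_i=\frac{1-x_{i,s}}{x_{i,s}}\in[0,\infty].$$

For a simplex point, $\tau_i$ is exponential and $p_i(z)=e^{-\alpha_iz}$. The next lemma compares every matroid with this case.

**Lemma 4.** *For every bounded nondecreasing function $\psi$,*

$$\int_0^\infty\big(p_i(z)-e^{-\alpha_iz}\big)\,\psi(z)\,e^{-z}\,dz\le0 .$$

*Proof.* Write $d(z)=p_i(z)-e^{-\alpha_iz}$. If $s$ is a loop or a coloop of $M_i$, then $d\equiv0$. Otherwise $p_i>0$ and $\alpha_i$ is finite. Conditioning on $a_s$ gives

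$$\int_0^\infty d(z)e^{-z}dz=x_{i,s}-\frac1{1+\alpha_i}=0. \tag{3}$$

The event $\tau_i>z$ is an increasing event in the independent bits $\mathbf 1[a_t>zw_{i,t}/w_{i,s}]$, $t\ne s$. Replacing $z$ by $\gamma z$ gives the same event in bits whose means are raised to the power $\gamma$. By Lemma 3, $p_i(\gamma z)\ge p_i(z)^\gamma$. In other words, $-\ln p_i(z)/z$ is nondecreasing in $z$.

It follows that $d$ changes sign at most once, and only from positive to negative. If it does not change sign, it vanishes almost everywhere by (3). If it changes sign at $z_0$, then $d(z)(\psi(z)-\psi(z_0))\le0$ for all $z$. Integrating against $e^{-z}$ and using (3) proves the lemma. □

For $f:2^C\to\mathbb R$, let $F(y_1,\dots,y_n)$ be its multilinear extension. This is the expected value of $f$ on a set containing each $i$ independently with probability $y_i$.

**Theorem 5.** *For every label $s$ and every submodular $f:2^C\to\mathbb R$,*

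$$E[f(C_s)]\ \le\ \int_0^\infty F\big(e^{-\alpha_1z},\dots,e^{-\alpha_nz}\big)\,e^{-z}\,dz .$$

*Equality holds when every object needs one label and no label other than $s$ lies in the support of two points.*

*Proof.* The function $F$ is affine in each argument. Its derivative $\partial_iF$ does not depend on the $i$th argument and, by submodularity, is nonincreasing in the others.

First condition on $a_s=z$. Put $Y_i=\mathbf 1[\tau_i>z]$ and abbreviate $p_i=p_i(z)$. Then $f(C_s)=F(Y_1,\dots,Y_n)$. Replacing the arguments one at a time gives

$$F(Y_1,\dots,Y_n)-F(p_1,\dots,p_n)=\sum_{i=1}^n(Y_i-p_i)\,\partial_iF(p_1,\dots,p_{i-1},\,\cdot\,,Y_{i+1},\dots,Y_n).$$

In each term, the first factor has mean zero and is nondecreasing in $(a_t)_{t\ne s}$, while the second is nonincreasing. By Harris's inequality every term has nonpositive expectation. Therefore

$$E[f(C_s)]\le\int_0^\infty F\big(p_1(z),\dots,p_n(z)\big)e^{-z}dz .$$

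A second round of replacements gives

$$F\big(p_1(z),\dots,p_n(z)\big)-F\big(e^{-\alpha_1z},\dots,e^{-\alpha_nz}\big)=\sum_{i=1}^n\big(p_i(z)-e^{-\alpha_iz}\big)\psi_i(z),$$

where

$$\psi_i(z)=\partial_iF\big(e^{-\alpha_1z},\dots,e^{-\alpha_{i-1}z},\,\cdot\,,p_{i+1}(z),\dots,p_n(z)\big).$$

All the arguments are nonincreasing in $z$, so $\psi_i$ is bounded and nondecreasing. Lemma 4 now yields the inequality.

In the stated simplex instance the $\tau_i$ are independent and $p_i(z)=e^{-\alpha_iz}$, so both steps are equalities. □

**Theorem 6.** *Let $S$ be a set of $r\ge1$ objects, and let $\underline x$ and $\overline x$ be the minimum and maximum of $x_{i,s}$ over $i\in S$. Then*

$$\Pr(S\subseteq C_s)\ \ge\ \frac1{1+\sum_{i\in S}\alpha_i}\ \ge\ \frac{\underline x}{r-(r-1)\underline x},\qquad\qquad \Pr(S\cap C_s\neq\emptyset)\ \le\ H_r\,\overline x .$$

*In particular, the matroid geometric rounding satisfies (1) and (2).*

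*Proof.* The function $f(A)=-\mathbf 1[S\subseteq A]$ is submodular, and $F(y)=-\prod_{i\in S}y_i$. Theorem 5 gives the first inequality. The second follows from $\alpha_i\le(1-\underline x)/\underline x$.

For the opening bound we may assume $0<\overline x<1$. Let $\alpha=(1-\overline x)/\overline x$, so that $\alpha_i\ge\alpha$ on $S$. Applying Theorem 5 to $f(A)=\mathbf 1[A\cap S\ne\emptyset]$ gives

$$\Pr(S\cap C_s\ne\emptyset)\le1-\int_0^\infty(1-e^{-\alpha z})^re^{-z}dz=1-\prod_{j=1}^r\frac{j\alpha}{1+j\alpha}.$$

The integral is the probability that a unit exponential outlasts $r$ independent exponentials of rate $\alpha$, and memorylessness gives the product. The right side telescopes into

$$\sum_{j=1}^r\frac1{1+j\alpha}\prod_{l<j}\frac{l\alpha}{1+l\alpha}.$$

The first term equals $\overline x$. For $j\ge2$ the $j$th term is at most $\frac1{j\alpha}\cdot\frac{\alpha}{1+\alpha}=\overline x/j$. □

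**Remark.** Inequality constraints, such as "at most $B$ labels", are also covered. Given a matroid of rank $B$, add $B$ dummy labels as coloops and truncate to rank $B$. The original independent sets are exactly the traces of the new bases, so every point of the independent set polytope lifts to the new base polytope.

## 3. Winner Determination, Packing and Opening Costs

Consider an auction in which the objects are items and the labels are players. Item $i$ can be supplied to any set of players that is independent in a given matroid. An item with $B_i$ copies is the uniform case. Player $s$ lists nonempty bundles $S$ of at most $r$ items, with values $v_{s,S}\ge0$, and collects the value of every listed bundle that he receives in full. For single copies, an $r$-approximation is due to Abraham, Babaioff, Dughmi and Roughgarden [1].

Supplying more players never hurts, so we may let $\mathcal F_i$ be the family of bases. The natural relaxation is

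$$\text{maximize}\ \sum_{s,S}v_{s,S}\,z_{s,S}\qquad\text{subject to}\quad 0\le z_{s,S}\le x_{i,s}\ \ (i\in S),\qquad x_i\in P(\mathcal F_i).$$

**Theorem 7.** *For $r\ge2$, the worst-case integrality gap of this relaxation is exactly $r$. An allocation of expected value at least $(1-\varepsilon)/r$ times its optimum can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* By Theorem 6, the rounding delivers each bundle with probability at least $z_{s,S}/r$. So the gap is at most $r$. The matching instance is given after Theorem 13.

For the algorithm, delete the bundles that can never be delivered. If $N$ bundles remain, the optimum of the relaxation is at least the largest of their values. Apply Lemma 2 with accuracy $\varepsilon/(2N)$ and total failure probability $\varepsilon/2$. When it succeeds, each bundle is delivered with probability at least $(z_{s,S}-\varepsilon/(2N))/r$. Summing over the bundles proves the claim. □

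Next, let each object $i$ carry a matroid on a subset $E_i\subseteq[k]$, and suppose that label $s$ lies in $r_s\ge1$ of these subsets. Call a set feasible if its intersection with every $E_i$ is independent. For uniform matroids the feasible sets are the hypergraph $b$-matchings.

**Theorem 8.** *Suppose that the restriction of $y\in[0,1]^k$ to each $E_i$ lies in the corresponding independent set polytope. Then one exponential variable per label suffices to sample a feasible set containing each $s$ with probability at least*

$$\frac{y_s}{r_s-(r_s-1)y_s}.$$

*Up to an additive error $\varepsilon$, this takes time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Choose a point $x_i$ of the base polytope that dominates $y$ on $E_i$, treating labels outside $E_i$ as loops. Round these points, and keep $s$ if $s\in X_i$ for every $i$ with $s\in E_i$. The result is feasible, and Theorem 6 gives the bound. The bound is $r_s$-Lipschitz in $y_s$, so accuracy $\varepsilon/(2n)$ and total failure probability $\varepsilon/2$ in Lemma 2 suffice. □

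Finally, suppose that assigning label $s$ to object $i$ costs $c_{i,s}$. Suppose also that label $s$ costs $f_s(C_s)$, where $f_s$ is monotone and submodular with $f_s(\emptyset)=0$. This includes nonmetric facility location in which each client needs a base of its own matroid. We compare the cost with the Lovász extension $\hat f_s$, as Chekuri and Ene [10] do for single labels.

**Theorem 9.** *With exact weights, the expected cost of the rounding is at most*

$$\sum_{i,s}c_{i,s}x_{i,s}+H_n\sum_s\hat f_s(x_{1,s},\dots,x_{n,s}).$$

*Proof.* The linear cost is preserved. Fix $s$, order the objects so that $x_{1,s}\ge\dots\ge x_{n,s}$, and put $d_j=f_s([j])-f_s([j-1])\ge0$. By definition, $\hat f_s=\sum_jd_jx_{j,s}$. Monotonicity gives

$$f_s(C_s)\le\sum_jd_j\,\mathbf 1\big[C_s\cap\{j,\dots,n\}\ne\emptyset\big].$$

By Theorem 6, the $j$th event has probability at most $H_nx_{j,s}$. □

## 4. General Assignment Constraints

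For general families we use a sequential scheme that extends the rounding of Kleinberg and Tardos [18]. Its basic step needs a distribution with little negative correlation. We obtain one by walking along edge directions, as in randomized pipage rounding; see [11]. Write $c^+=\max\{c,0\}$ and $c^-=\max\{-c,0\}$.

**Lemma 10.** *For every $x\in P(\mathcal F)$ there is a random vertex $Y$ of $P(\mathcal F)$ with $E[Y]=x$ and*

$$\sum_t\operatorname{Cov}(Y_s,Y_t)^-\le q(\mathcal F)\,x_s(1-x_s)\qquad\text{for all }s.$$

*Proof.* Start at $x$. While the current point is not a vertex, take the smallest face containing it and an edge direction $d=\mathbf 1_{A'}-\mathbf 1_A$ of that face. The line through the point in direction $d$ meets the face in a segment with the point in its interior. Move to one of the two endpoints, with probabilities that preserve the mean. The dimension of the face drops, so the walk ends at a vertex $Y$.

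The increments $\eta_jd^j$ are martingale differences, so

$$\operatorname{Cov}(Y_s,Y_t)=E\sum_j\eta_j^2\,d^j_s\,d^j_t.$$

If $d^j_s\neq0$, then at most $q(\mathcal F)$ labels $t$ have $d^j_sd^j_t=-1$. Consequently

$$\sum_t\operatorname{Cov}(Y_s,Y_t)^-\le q(\mathcal F)\,E\sum_j\eta_j^2(d^j_s)^2=q(\mathcal F)\operatorname{Var}(Y_s),$$

and $\operatorname{Var}(Y_s)=x_s(1-x_s)$. □

Fix one such distribution for each pair $(\mathcal F,x)$. For $x_t>0$, let $x^{[t]}=E[Y\mid Y_t=1]$. This point lies in $P(\mathcal F)$, and

$$x_t\big(x^{[t]}_s-x_s\big)=\operatorname{Cov}(Y_s,Y_t). \tag{4}$$

**Algorithm: the Sequential Rounding.** Repeat the following until all points are vertices.

1. Draw a label $t\in[k]$ and a threshold $\theta\in(0,1]$, independently and uniformly.
2. Every object whose current point $x$ has $x_t\ge\theta$ replaces $x$ by $x^{[t]}$.

On the simplex this is the Kleinberg–Tardos rounding. The analysis charges the damage done by other labels to the chance of success, in the spirit of [2].

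**Theorem 11.** *The sequential rounding stops almost surely, is unbiased and oblivious, and satisfies*

$$\Pr(S\subseteq C_s)\ \ge\ \frac{\min_{i\in S}x_{i,s}}{\sum_{i\in S}q(\mathcal F_i)}$$

*for every label $s$ and every nonempty $S\subseteq C$.*

*Proof.* Each object uses only its own data and the common sequence of pairs $(t,\theta)$. Coordinates equal to $0$ or $1$ never change. At a point that is not a vertex, the fractional coordinates sum to a positive integer, so one of them becomes $1$ with probability at least $1/k$. Hence the process stops almost surely.

By (4), the expected change of $x_s$ in a round is $\frac1k\operatorname{Cov}(Y_s,\sum_tY_t)$. This is zero because all feasible sets have the same size. Each point is thus a bounded martingale, and the rounding is unbiased.

Put $Q=\sum_{i\in S}q(\mathcal F_i)$. Let $x_i$ and $x_i'$ now denote the points before and after a round. We maintain a nonincreasing number $Z\le\min_{i\in S}x_{i,s}$, starting with equality. While $Z>0$, it is updated as follows.

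- If $t=s$ and $\theta\le Z$, declare *success* and set $Z=0$. Every object in $S$ then receives $s$.
- If $t=s$ and $\theta>Z$, leave $Z$ unchanged.
- If $t\ne s$, multiply $Z$ by $\prod_{i\in S}\min\{1,\,x'_{i,s}/x_{i,s}\}$.

Given the past, a round succeeds with probability $Z/k$. If $Z>0$, then (4) and Lemma 10 give, for each $i\in S$,

$$E\Big[\Big(1-\frac{x'_{i,s}}{x_{i,s}}\Big)^{+}\Big]\le\frac{q(\mathcal F_i)(1-x_{i,s})}{k}\le\frac{q(\mathcal F_i)(1-Z)}k .$$

Since $1-\prod_i(1-b_i)\le\sum_ib_i$ for $b_i\in[0,1]$, the expected decrease of $Z$ is at most

$$\frac{Z^2}k+\frac{ZQ(1-Z)}k\le Q\cdot\frac Zk .$$

Let $Z_N$ be the value after $N$ rounds, with rounds continued indefinitely. Summing over the rounds gives $Z_0-E[Z_N]\le Q\Pr(\text{success})$. Success occurs at most once, so $\sum_NE[Z_N]/k\le1$ and $E[Z_N]\to0$. Therefore $\Pr(\text{success})\ge Z_0/Q$. □

## 5. Lower Bounds and a Characterization of Matroids

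The hard instances contain every relabeling of one object. We combine this symmetrization with the counting inequality behind Border's theorem on auctions [8]. For two simplex points, the optimality of the factor $1/2$ is known from correlated sampling [5].

Fix $q\ge1$, let $L$ be large, and put $k=L^3$. Split $[qL]$ into $L$ blocks of size $q$. The instance $I(q,L)$ has one object for each injection $\sigma:[qL]\to[k]$. Its feasible sets are the images of the blocks, and its point equals $1/L$ on the image of $\sigma$. The polytope of this family is a simplex with edge length $q$.

Given any choice of feasible sets $X_\sigma$, let $g(s)$ be the fraction of objects that select $s$ among those whose image contains $s$. We write $E_s$ for the average over a uniform label.

**Lemma 12.** *We have $E_s[g]=1/L$. For fixed $q$ and $\mu\in(0,1]$, as $L\to\infty$,*

$$L\,E_s\big[(g-\mu)^+\big]\le\frac{\varphi(\mu)}q+o(1),\qquad\text{where }\varphi(\mu)=1-\mu+\mu\ln\mu,$$

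*uniformly over all choices of the sets $X_\sigma$.*

*Proof.* A uniform label in the image of a uniform $\sigma$ is uniform in $[k]$. Given that label, $\sigma$ is uniform among the injections whose image contains it. Hence, for $T\subseteq[k]$,

$$qL\,E_s[g\,\mathbf 1_T]=E_\sigma|X_\sigma\cap T| .$$

Taking $T=[k]$ gives the first claim.

Now take $T=\{s:g(s)>\mu\}$. By Markov's inequality its density $\delta$ is at most $1/(\mu L)$, so $b=qL\delta$ is bounded. We have

$$|X_\sigma\cap T|\le\mathbf 1[\text{the image of }\sigma\text{ meets }T]+q\cdot\mathbf 1[\text{some block has two labels in }T].$$

Replacing $\sigma$ by a uniform function changes each probability by at most $(qL)^2/k=o(1)$. For a uniform function, the first event has probability $1-(1-\delta)^{qL}=1-e^{-b}+o(1)$. The second has probability at most $Lq^2\delta^2=o(1)$. Thus

$$qL\,E_s[(g-\mu)^+]\le1-e^{-b}-\mu b+o(1).$$

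The maximum of $1-e^{-b}-\mu b$ is $\varphi(\mu)$, attained at $e^{-b}=\mu$. □

**Theorem 13.** *Fix $q\ge1$, $r\ge2$ and $\varepsilon>0$, and let $L$ be sufficiently large. For every rounding of $I(q,L)$, each of the following holds for some label $s$ and some set $S$ of $r$ objects with $x_{i,s}=1/L$:*

$$\Pr(S\subseteq C_s)\le\Big(\frac1{qr}+\varepsilon\Big)\frac1L,\qquad\quad \Pr(S\cap C_s\ne\emptyset)\ge\Big(\Big(1-\frac1q\Big)r+\frac{H_r}q-\varepsilon\Big)\frac1L .$$

*Proof.* Let $h$ be a polynomial that is convex on $[0,1]$, with $h(0)=0$. For $y\in[0,1]$ and $\mu\in(0,1]$,

$$h(y)=h'(0)y+\int_0^1h''(\mu)(y-\mu)^+d\mu,\qquad\quad\varphi(\mu)=\int_0^1(y-\mu)^+\frac{dy}y .$$

Together these identities give $\int_0^1h''\varphi\,d\mu=\int_0^1h(y)\,\frac{dy}y-h'(0)$. Since $L\,E_s[(g-\mu)^+]\le1$, dominated convergence lets us integrate Lemma 12 against $h''$. We obtain, uniformly over all outcomes,

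$$L\,E_s[h(g)]\le\Big(1-\frac1q\Big)h'(0)+\frac1q\int_0^1\frac{h(y)}y\,dy+o(1). \tag{5}$$

Choose a uniform label $s$, and then $r$ independent uniform objects whose images contain $s$. They are distinct except with probability $o(1/L)$. Given the outcome of the rounding and the label, each of them selects $s$ independently with probability $g(s)$.

With $h(y)=y^r$, inequality (5) shows that they all select $s$ with probability at most $(1/(qr)+o(1))/L$. With $h(y)=(1-y)^r-1$, we have $h'(0)=-r$ and $\int_0^1h(y)\,\frac{dy}y=-H_r$. So at least one selects $s$ with probability at least $((1-\frac1q)r+\frac{H_r}q-o(1))/L$. Both claims follow by averaging. □

For $q=1$, the theorem shows that the constants in (1) and (2) are optimal. Its proof also completes Theorem 7. In $I(1,L)$, let player $s$ list, with value $1$, every set of $r$ items whose images contain $s$. The relaxation collects at least a $1/L$ fraction of the total value. Every allocation collects at most a $(1/r+o(1))/L$ fraction.

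Theorem 13 uses particular families. We now show that every non-matroid family causes a loss. For a fixed $\mathcal F$, consider finite instances, over any number of labels, with two kinds of objects: those needing a single label, and those whose family is a relabeled copy of $\mathcal F$. Let $c(\mathcal F)$ be the supremum of all $c$ such that every such instance has an unbiased rounding with

$$\Pr(s\in X_i\cap X_j)\ge c\,\min\{x_{i,s},x_{j,s}\}$$

for all labels $s$, all objects $i$ of the first kind and all objects $j$ of the second.

**Theorem 14.** *If $\mathcal F$ has edge length $q$, then*

$$\frac1{q+1}\ \le\ c(\mathcal F)\ \le\ 1-e^{-1/q}\ <\ \frac1q .$$

*Hence $q=\lceil1/c(\mathcal F)\rceil-1$. In particular, $c(\mathcal F)\ge\frac12$ if $\mathcal F$ is the family of bases of a matroid, and $c(\mathcal F)\le1-e^{-1/2}<0.394$ otherwise. For the upper bounds and the formula for $q$ we assume $|\mathcal F|\ge2$.*

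*Proof.* The lower bound is Theorem 11.

For the upper bound, take adjacent vertices $A,A'$ such that $D=A'\setminus A$ has $q$ elements. Start from $I(1,L)$ and define $g$ from its objects. For every injection $\pi$ of the ground set of $\mathcal F$ into $[k]$, add an object with family $\pi(\mathcal F)$ and point

$$\Big(1-\frac1L\Big)\mathbf 1_{\pi(A)}+\frac1L\,\mathbf 1_{\pi(A')}.$$

This point lies on an edge. An unbiased rounding must therefore send it to $\pi(A')$ with probability $1/L$, and to $\pi(A)$ otherwise.

Independently of the rounding, choose a uniform $\pi$, a uniform label $s\in\pi(D)$, and a uniform object of $I(1,L)$ whose image contains $s$. Both chosen objects have marginal $1/L$ at $s$. Let $J$ be the event that the first is rounded to $\pi(A')$, and put $b_t=g(\pi(t))$ for $t\in D$. For fixed $\mu\in(0,1]$, the probability $p$ that both objects select $s$ satisfies

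$$p=\frac1q\,E\Big[\mathbf 1_J\sum_{t\in D}b_t\Big]\le\frac{\mu}{qL}+\frac1q\,E\Big[\Big(\sum_{t\in D}b_t-\mu\Big)^+\Big].$$

We claim that

$$\Big(\sum_tb_t-\mu\Big)^+\le\sum_t(b_t-\mu)^++\frac q\mu\sum_{t<t'}b_tb_{t'} .$$

If the left side is positive, the largest term $b_{t_0}$ exceeds $\mu/q$. The left side is at most $(b_{t_0}-\mu)^++\sum_{t\ne t_0}b_t$, and $b_t\le\frac q\mu b_{t_0}b_t$. This proves the claim.

Given the outcome of the rounding, each $\pi(t)$ is a uniform label, and $E[b_tb_{t'}]\le\frac k{k-1}L^{-2}$ for $t\ne t'$. Applying Lemma 12 to $I(1,L)$ therefore gives

$$Lp\le\frac\mu q+\varphi(\mu)+o(1).$$

At $\mu=e^{-1/q}$ the right side is $1-e^{-1/q}+o(1)$. Some label and pair of objects do no better than this average. Letting $L\to\infty$ proves the upper bound, and the statement about matroids follows from [16]. □

## 6. Remarks and Open Questions

The marginal, bundle and opening guarantees of the geometric rounding extend without loss to matroids, and the bundle guarantee identifies matroids in the sense of Theorem 14.

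The distance guarantee of [15, Theorem 5] cannot hold across different matroids. The three ways of splitting four labels into two pairs give three partition matroids whose base polytopes all contain $(\frac12,\frac12,\frac12,\frac12)$. They have no common base, so equal points cannot always be rounded equally. We make no claim about distances within one matroid, and our results do not cover interhub costs.

Three questions remain.

1. Can the bound of Theorem 5 be achieved with exact marginals in expected polynomial time?
2. For which non-matroid families can Theorem 11 be implemented efficiently?
3. What determines the position of $c(\mathcal F)$ within the interval of Theorem 14?
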